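# Local Minima of the Generalized Cross-Validation Function for Smoothing Splines

Claude

*Autonomous unpublished manuscript*

### How Many There Can Be, and How Inefficient

**Summary.** Craven and Wahba showed that the expected generalized cross-validation function $EV(\lambda)$ of a smoothing spline has a sequence of minima whose inefficiency tends to one. We determine how badly uniqueness can fail, and how inefficient the other minima can be.

We take splines of degree $2m-1$, a fixed error variance, and $n$ points placed at the quantiles of a smooth positive density. The regression function $g$ ranges over a ball of $W_2^{(m)}$. The largest inefficiency of a local minimum of $EV$ is then of exact order $n^{(2m-1)/(4m+1)}$, and the largest number of local minima of $EV$ is of exact order $n^{m/((m+1)(2m+1))}$. The worst case for the observed function $V$ is much milder. With independent normal errors, its largest expected number of local minima is asymptotic to
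$$\frac{m}{4\pi^2(2m+1)^2}\,\log^2 n .$$
We also find the best constant when $g$ is held fixed. It is attained, along a subsequence, by a residual set of functions.

*Subject Classifications.* 65D10, 62G08.

## 1. Introduction

Suppose that
$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the errors are uncorrelated, with mean zero and variance $\sigma^2>0$, and $g$ belongs to the Sobolev space $W_2^{(m)}$ on $[0,1]$. Both $m\ge1$ and $\sigma$ are fixed. Throughout the paper the mesh is given by
$$\int_0^{t_i}w(u)\,du=i/n, \tag{1.2}$$
where $w$ is a fixed, strictly positive probability density on $[0,1]$ with $m$ continuous derivatives. Equal spacing is the case $w\equiv1$.

Write $J(f)=\int_0^1(f^{(m)})^2$. The smoothing spline $g_{n,\lambda}$ minimizes $n^{-1}\sum(f(t_i)-y_i)^2+\lambda J(f)$, and its vector of values on the mesh is $A(\lambda)y$. Its error and its generalized cross-validation (GCV) function are
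$$R(\lambda)=\frac1n\sum_i\big(g_{n,\lambda}(t_i)-g(t_i)\big)^2,\qquad V(\lambda)=\frac{n\,\|(I-A(\lambda))y\|^2}{[\operatorname{Tr}(I-A(\lambda))]^2}.$$

Craven and Wahba [2, Theorem 4.3] showed that *some* sequence $\tilde\lambda$ of minima of $EV$ satisfies $ER(\tilde\lambda)/\min ER\to1$. In their experiments they minimized $V$ by a global search. It is natural to ask whether the theorem extends to every local minimum, and whether smoothness of $g$ limits the number of minima that a search can meet.

By a local minimum we mean a strict local minimum in $0<\lambda<\infty$. Fix $B>0$. We write $u\asymp v$ if $u/v$ lies between two positive constants for all large $n$. The first question has the following answer.

**Theorem 3.1.** *Assume (1.1) and (1.2). The supremum of $ER(\tilde\lambda)/\min_{0\le\lambda\le\infty}ER(\lambda)$, over all $g$ with $J(g)\le B$ and all local minima $\tilde\lambda$ of $EV$, is $\asymp n^{(2m-1)/(4m+1)}$.*

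Our main results concern the second question. Let $\bar N_n(g)$ and $N_n(g)$ be the numbers of local minima of $EV$ and of $V$, respectively.

**Theorem 4.1.** *Assume (1.1) and (1.2). Then*
$$\max_{J(g)\le B}\bar N_n(g)\asymp n^{\kappa},\qquad \kappa=\frac{m}{(m+1)(2m+1)}.$$

**Theorem 5.1.** *Assume (1.1) and (1.2), with independent normal errors, and put*
$$c_m=\frac{m}{4\pi^2(2m+1)^2},\qquad c_m'=c_m-\frac{m}{4\pi^2(4m+1)^2}.$$

*(i) We have $\sup_{J(g)\le B}EN_n(g)=(c_m+o(1))\log^2n$. There are functions $g_n$ with $J(g_n)\to0$ such that $N_n(g_n)/\log^2n\to c_m$ in probability.*

*(ii) Every fixed $g\in W_2^{(m)}$ satisfies $\limsup_n EN_n(g)/\log^2n\le c_m'$. Equality holds on a dense $G_\delta$ subset of $W_2^{(m)}$.*

For cubic splines the three worst cases over the ball are $n^{1/3}$, $n^{2/15}$ and $\log^2n/(50\pi^2)$. Multiple minima are commonly attributed to noise. In the worst case, however, noise reduces their number from a power of $n$ to a power of $\log n$.

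Most of the theory that followed [2] concerns the global minimum. The eigenvalue estimates argued heuristically in [2] were established by Utreras [13]; see also Speckman [9]. Li [6] proved the asymptotic optimality of the global minimizer of $V$ itself. Multiple minima were reported in simulations by Thompson, Kay and Titterington [12], and Wahba and Wang [14] bounded the probability of a minimum at $\lambda=0$. Hall and Marron [5] studied local minima of cross-validation for kernel density estimates through a Gaussian process approximation. Stephenson, Frangella, Udell and Broderick [10] showed that the cross-validation function of ridge regression need not be quasiconvex, and gave conditions under which it is. For the spline problem, we know of no earlier bound on the count beyond the $O(n)$ that follows from the degree of the rational function $V$.

Several of our tools are borrowed. Jensen's formula, combined with a small-ball estimate, is a standard way to count zeros of random functions. Polyanskiy and Wu [8] paired Jensen's formula with a sinusoidally modulated example to count the modes of Gaussian mixtures. The passage from sampling inequalities to positive quadrature by duality follows Mhaskar, Narcowich and Ward [7].

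Section 2 expresses the derivative of $V$ in spectral form. Sections 3, 4 and 5 prove the three theorems, each by an example and a matching upper bound. The lemmas are proved in the Appendix.

## 2. Eigenvalues and the Derivative of $V(\lambda)$

By rescaling we take $\sigma=1$. The letters $c,C$ denote positive constants that may depend on $m,w,B$ and on anything declared fixed. We always take $n$ large.

Let $d=n-m$, and let $\pi_{m-1}$ be the polynomials of degree less than $m$. We use the basis of Demmler and Reinsch [3]. There are orthonormal vectors $e_1,\dots,e_d\in\mathbb R^n$, orthogonal to the mesh values of $\pi_{m-1}$, and numbers $0<\rho_1\le\dots\le\rho_d$, such that
$$\min\{J(f):f(t_i)=y_i\text{ for all }i\}=\frac1n\sum_\nu\rho_\nu(e_\nu'y)^2 .$$
The minimum is attained by the natural spline interpolant.

Put $z_\nu=e_\nu'y$ and $\theta_\nu=Ez_\nu$. Then
$$\sum\rho_\nu\theta_\nu^2\le nJ(g), \tag{2.1}$$
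and every $\theta\in\mathbb R^d$ comes from a natural spline $g$ for which equality holds. Let
$$a_\nu=\frac1{1+\lambda\rho_\nu},\qquad b_\nu=1-a_\nu .$$
Omitting the index $\nu$ in sums, we have
$$V=\frac{n\sum b^2z^2}{(\sum b)^2},\qquad nER=\sum b^2\theta^2+m+\sum a^2 . \tag{2.2}$$

We use the notation
$$\gamma=\frac1{2m},\quad \beta=\frac{1-\gamma}{1+\gamma},\quad \omega=\frac1\pi\int_0^1w^\gamma,\quad k=k(\lambda)=\omega\lambda^{-\gamma},\quad K=n^{1/(2m+1)},$$
and we write $Q(\rho)=\#\{\nu:\rho_\nu\le\rho\}$.

**Lemma 2.1.** *We have $\rho_1\ge1$ and $\rho_\nu\asymp\nu^{2m}$ for $1\le\nu\le d$. For all $\rho>0$,*
$$Q(\rho)=\omega\rho^\gamma+O(1+\rho^{2\gamma}/n).$$

In particular, $\sum a\le Ck$ for every $\lambda$, and
$$Q(r/\lambda)\le Ckr^\gamma\ \text{ for all } r>0,\qquad Q(r/\lambda)=kr^\gamma+O(1)\ \text{ if }kr^\gamma\le\sqrt n . \tag{2.3}$$

Since $\lambda\,db/d\lambda=ab$, the derivative $V'(\lambda)$ is a positive, nonrandom multiple of
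$$F(\lambda)=\frac1n\Big[\sum b\sum ab^2z^2-\sum ab\sum b^2z^2\Big]=\frac{\sum b}{n}\sum b^2(a-\bar a)z^2, \tag{2.4}$$
where $\bar a=\sum ab/\sum b$. Put $S=\sum ab^2\theta^2$. From $\sum b(a-\bar a)=0$ we get
$$EF=\frac{\sum b}{n}\Big[S-\bar a\sum b^2\theta^2-\sum b(a-\bar a)^2\Big]. \tag{2.5}$$
If $J(g)\le B$, then (2.1) gives
$$\sum\theta^2\le Bn,\qquad S\le\sum b^2\theta^2\le Bn\lambda\le Ck\,(K/k)^{2m+1}. \tag{2.6}$$

**Lemma 2.2.** *Let $J(g)\le B$ and fix $L\ge1$.*

*(i) If $1/L\le k\le Ln$, then $\sum b\ge cn$, $\sum a^2\ge ck$, and $cS-Ck\le EF\le S-ck$.*

*(ii) In the same range, with independent normal errors, $E(F^2)\ge c(S+k)^2/k$.*

*(iii) There is a constant $C_1$ such that $EF<0$ whenever $k\ge C_1K$.*

## 3. The Inefficiency of a Local Minimum

**Proof of Theorem 3.1.** *The example.* Choose $\nu$ with $c\sqrt n\le\rho_\nu\le\sqrt n$. Put $\theta_\nu^2=\eta\rho_\nu$, where $\eta\le B$ is a small constant, and set the other coefficients to zero. Then $J(g)\le B$.

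At $\lambda=1$ we have $S\le\eta$, so $EF<0$ by Lemma 2.2(i). As $\lambda\to\infty$, (2.4) gives
$$n\lambda EF\to\eta\Big(d-\rho_\nu\sum_j\rho_j^{-1}\Big)>0 .$$
Thus $EV$ has a local minimum $\tilde\lambda>1$, and $nER(\tilde\lambda)\ge\theta_\nu^2/4\ge c\sqrt n$.

On the other hand, $nER(\lambda)\le\eta n^{3/2}\lambda^2+m+Ck$. At $\lambda=n^{-3m/(4m+1)}$ this is $O(n^{3/(8m+2)})$. The inefficiency is therefore at least $cn^{(2m-1)/(4m+1)}$.

*The upper bound.* Let $EF(\lambda)=0$, so that $k\le C_1K$. Let $\lambda^*$ minimize $ER$, and put $D=nER(\lambda^*)\ge1$. Taking $k=K$ in (2.2) and (2.6) shows that $D\le CK$. Since $\sum a^2$ decreases in $\lambda$, Lemma 2.2(i) gives $D\ge c\min\{k(\lambda^*),n\}$. Hence $1/\lambda^*\le CD^{2m}$.

We also have $k\le CD$. This is clear if $k\le1$. Otherwise $S\ge ck$ by Lemma 2.2(i). If $\lambda^*\ge\lambda$, then $D\ge\sum b^2\theta^2\ge S\ge ck$. If $\lambda^*<\lambda$, then $D\ge\sum a^2\ge ck$.

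The equation $EF=0$ and the first form of (2.4) give $S\le C\sum a$. Therefore $S\le CD$ and $\lambda S\le C\sum\rho_\nu^{-1}\le C$. For any $\rho>0$ it follows that
$$\sum_{\rho_\nu\le\rho}b^2\theta^2\le(1+\lambda\rho)S\le C(D+\rho),\qquad
\sum_{\rho_\nu>\rho}\theta^2\le\min\Big\{\frac{Bn}{\rho},\ \Big(1+\frac1{\lambda^*\rho}\Big)^2D\Big\}.$$
Take $\rho=\min\{n^{1/2},D^{(4m+1)/3}\}$. Then $nER(\lambda)\le C(D+\rho)$, and
$$\rho/D=\min\{n^{1/2}/D,\ D^{(4m-2)/3}\}\le n^{(2m-1)/(4m+1)}.\qquad\blacksquare$$

## 4. The Number of Local Minima of $EV(\lambda)$

The function $EV$ can have many minima only where it is nearly constant. We first turn near constancy into a quadrature problem.

Choose a base point $\lambda_0$. In this section $a_\nu,b_\nu,k$ denote values at $\lambda_0$, and $r_\nu=\lambda_0\rho_\nu$. If $\lambda=\lambda_0/(1-\tau)$, then $b_\nu(\lambda)=b_\nu/(1-\tau a_\nu)$.

Let $U_{\nu\nu'}$ be the uniform probability measure on the segment between $a_\nu$ and $a_{\nu'}$, or a point mass if they coincide. Define two positive measures on $[0,1]$:
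$$P=\sum_\nu(1+\theta_\nu^2)b_\nu^2\,\delta_{a_\nu},\qquad \Lambda=\frac1n\sum_{\nu,\nu'}b_\nu b_{\nu'}U_{\nu\nu'} .$$
Since $\int(1-\tau a)^{-2}dU_{\nu\nu'}=(1-\tau a_\nu)^{-1}(1-\tau a_{\nu'})^{-1}$, formula (2.2) gives, for any number $v$,
$$(EV-v)\int\frac{d\Lambda}{(1-\tau a)^2}=\int\frac{d(P-v\Lambda)}{(1-\tau a)^2}=\sum_{j\ge0}(j+1)\tau^j\int a^j\,d(P-v\Lambda). \tag{4.1}$$
So $EV$ is flat to order $p$ at $\lambda_0$ exactly when $P$ is a quadrature rule of degree $p$ for a multiple of $\Lambda$.

For a polynomial $q$ with $q(0)=0$, put
$$r=r(a)=\frac{1-a}{a},\qquad f=rq,\qquad T(f)=\gamma k\int_0^1f\,r^\gamma\,da .$$
Then $f$ is a polynomial of the same degree as $q$. Also put $\ell(r)=(2/r)\sum_{r_\nu\le r}r_\nu$. By (2.3) and integration by parts,
$$\ell(r)\le Ckr^\gamma\ \text{ for all } r,\qquad \ell(r)=(1+\beta)\gamma kr^\gamma+O(1)\ \text{ if }kr^\gamma\le\sqrt n . \tag{4.2}$$

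**Lemma 4.1.** *If $1\le k\le\sqrt n$, then, uniformly in $q$,*
$$\int q\,d\Lambda=\frac{\sum b}{n}\int_0^1f(a)\,\ell(r(a))\,da+O\Big(\|f\|_\infty\frac{k^2\log n}{n}\Big).$$

**Lemma 4.2.** *For every $\eta>0$ there is a $\delta\in(0,1/2)$ with the following property for large $n$. Suppose that $1\le p\le\delta k$, $r_*=(p/\delta)^2$, $kr_*^\gamma\le\sqrt n$ and $kp^3\le n^{3/4}$. If $q(0)=0$ and $\deg q\le p$, then each of*
$$\int q\,d\Lambda-(1+\beta)T(f),\qquad \sum_{r_\nu\le r_*}b_\nu^2q(a_\nu)-T(f),$$
$$\sum_{r_\nu\le r_*}b_\nu^2|q(a_\nu)|-T(|f|),\qquad \sum_{r_\nu>r_*}b_\nu^2|q(a_\nu)|$$
*is at most $\eta T(|f|)$ in absolute value.*

Fix $\eta>0$, small in terms of $m$, and the corresponding $\delta$.

**Proof of Theorem 4.1: the example.** Choose $\lambda_0$ so that $k=c_0n^\kappa$, and let $p=\lfloor\delta k\rfloor$. Then $kr_*^\gamma\le k^{1+1/m}=c_0^{1+1/m}K$. Since $\kappa\le1/6$, Lemma 4.2 applies.

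We shall take $\theta_\nu^2\le2$ for $r_\nu\le r_*$, and $\theta_\nu=0$ otherwise. The corresponding natural spline has $J(g)\le C(kr_*^\gamma)^{2m+1}/n$, which is at most $B$ if $c_0$ is small.

For $|v-1|\le\eta$, consider the linear functional
$$\mathcal L_v(q)=v\int q\,d\Lambda-\sum_\nu b_\nu^2q(a_\nu)-\beta\sum_{r_\nu\le r_*}b_\nu^2q(a_\nu)$$
on the span of $a,\dots,a^p$. Its main terms cancel, and Lemma 4.2 gives
$$|\mathcal L_v(q)|\le C\eta\,T(|f|)\le\frac\beta2\sum_{r_\nu\le r_*}b_\nu^2|q(a_\nu)| . \tag{4.3}$$
By the Hahn–Banach theorem, $\mathcal L_v(q)=\sum_{r_\nu\le r_*}s_\nu b_\nu^2q(a_\nu)$ for some $|s_\nu|\le\beta/2$. With $\theta_\nu^2=\beta+s_\nu$ for $r_\nu\le r_*$, we obtain
$$\int a^j\,d(P-v\Lambda)=0,\qquad j=1,\dots,p. \tag{4.4}$$

Both $P$ and $\Lambda$ have total mass $n(1+o(1))$. The integral with $j=0$ therefore has opposite signs for $v=1-\eta$ and $v=1+\eta$. All these integrals are affine in $(v,\theta_1^2,\dots,\theta_d^2)$. A convex combination of the two solutions thus satisfies (4.4) for $j=0$ as well, and still has $\beta/2\le\theta_\nu^2\le3\beta/2$ for $r_\nu\le r_*$.

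It remains to split the resulting multiple zero of (4.1), with $n$ held fixed. By (4.3), at least $p$ of the nodes $a_\nu$ with $r_\nu\le r_*$ are distinct. Solving a Vandermonde system, we can perturb $p$ of the $\theta_\nu^2$ so that the right side of (4.1) becomes
$$\eta'\prod_{i=1}^{p-1}(\tau-ih)+O(\tau^p).$$
Choose $\eta'>0$ so small that the perturbations are below $\beta/4$ for all $0<h\le1$. The remainder is then uniform in $h$. For small $h$, the function $EV-v$ alternates in sign at the $p$ points $\tau=(i+\frac12)h$, $0\le i<p$. Hence $\bar N_n(g)\ge p/2-2\ge cn^\kappa$.

**The upper bound.** By (4.2), we can fix $k_0\ge1$ so that $\ell(r(a))\ge ck$ on $[\frac13,\frac23]$ whenever $k_0\le k\le2C_1K$. Let $k(\lambda_1)=k_0$. By Lemma 2.2(iii), the zeros of $(EV)'$ are covered by the following intervals:

- $[\lambda_0,\infty)$, with $\lambda_0=\lambda_1$;
- $[\lambda_0,2\lambda_0]$, with $\lambda_0=2^{-i}\lambda_1$, $i\ge1$, and $k\le2C_1K$.

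We shall show that the number $Z$ of zeros in any one of them satisfies
$$Z\le C\big(\min\{k,(K/k)^m\}+\log n\big). \tag{4.5}$$
The values of $k$ form a geometric progression, and the two terms of the minimum agree at $k=n^\kappa$. Summing (4.5) therefore gives $O(n^\kappa)$.

For a bounded interval the zeros lie in $0\le\tau\le\frac12$, and we work in the disc $|\tau|\le\frac34$. For the unbounded interval they lie in $0\le\tau<1$, and we work in $|\tau|\le1+\lambda_1/2$. In both cases $|\tau a_\nu|\le1-c$, so $\operatorname{Re}(1-\tau a_\nu)^{-1}\ge\frac12$. By (2.2) and (2.6), $EV$ is analytic in the disc and bounded by $C$.

The derivative is bounded on a slightly smaller disc. Dividing it by the Blaschke factors of its $Z$ zeros shows that $|dEV/d\tau|\le Ce^{-cZ}$ for $|\tau|\le\frac14$.

Take $v=EV(\lambda_0)$, which is at least $1$ by the Cauchy–Schwarz inequality. Cauchy's estimates in (4.1) give
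$$\Big|\int a^j\,d(P-v\Lambda)\Big|\le Cn4^je^{-cZ}.$$
A polynomial $q$ of degree $p\ge1$ with $|q|\le1$ on $[0,1]$ has coefficients bounded by $C^p$. Hence $|\int q\,d(P-v\Lambda)|\le nC^pe^{-cZ}$. To prove (4.5), it suffices to find such a $q$ with
$$\deg q\le C\min\{k,(K/k)^m\},\qquad \int q\,d(v\Lambda-P)\ge1/n . \tag{4.6}$$

Define $\Phi_j(\sin^2\vartheta)=(\sin j\vartheta/(j\sin\vartheta))^4$. This is a polynomial of degree $2j-2$, and
$$0\le\Phi_j(s)\le\min\{1,(j^2s)^{-2}\}\ \text{ on }[0,1],\qquad \Phi_j\ge c\ \text{ on }[0,j^{-2}].$$

*Case 1: $k\ge C_2n^\kappa$.* Here the obstruction is the smoothness of $g$. Take $q=a\Phi_j(a)$ with $j=\lceil C_3(K/k)^m\rceil$, and put $p=2j$. Given $C_3$, we can choose $C_2$ so that $p\le\delta k$. Also $kr_*^\gamma\le CK$ and $kp^3\le Cn^{4\kappa}$. Since $q\ge0$ and $v\ge1$, Lemma 4.2 gives
$$v\int q\,d\Lambda-\sum b_\nu^2q(a_\nu)\ge(\beta-3\eta)T(f)\ge ckj^{2\gamma-2}.$$
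Moreover $(1-a)^2q(a)\le rj^{-4}$, so
$$\sum\theta_\nu^2b_\nu^2q(a_\nu)\le Bn\lambda_0j^{-4}\le Ckj^{-4}(K/k)^{2m+1}\le C\,C_3^{-2-2\gamma}\,kj^{2\gamma-2}.$$
The constants $c,C$ in these two displays do not depend on $C_3$. Taking $C_3$ large gives (4.6).

*Case 2: $k_0\le k<C_2n^\kappa$.* Here the obstruction is a gap in the spectrum. At most $Ck$ nodes lie in $[\frac13,\frac23]$, so this interval contains a node-free interval $(a_0-h,a_0+h)$ with $h=c/k$. Take
$$q(a)=a\,\big(h^2-(a-a_0)^2\big)\,\Phi_j\big((a-a_0)^2\big),\qquad j=\lceil C_4/h\rceil,\quad C_4\ge1 .$$
Then $\deg q\le Ck$, $\int q\,dP\le0$ and $\|f\|_\infty\le h^2$. By (4.2) and the choice of $k_0$,
$$\int_0^1f\ell\,da\ge\frac{ckh^2}{j}-Ck\int_0^1\min\Big\{\frac1{j^2},\frac1{j^4(a-a_0)^2}\Big\}a^{-\gamma}da\ge\frac{ckh^2}{j}-\frac{Ck}{j^3}.$$
For a large fixed $C_4$, this is at least a positive multiple of $h^2$. The error term in Lemma 4.1 is $o(h^2)$, so (4.6) holds again. $\blacksquare$

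## 5. The Number of Local Minima of $V(\lambda)$

The $z_\nu$ are now independent $N(\theta_\nu,1)$ variables. Put
$$x=\log\frac1\lambda,\qquad X_0=\frac{\log n}{2+\gamma},\qquad X_1=\frac{\log n}{1+\gamma}.$$
Then $k=\omega e^{\gamma x}$. The points $X_0$ and $X_1$ correspond to $k\asymp n^{1/(4m+1)}$ and $k\asymp K$, and
$$\frac{\gamma X_1^2}{8\pi^2}=c_m\log^2n,\qquad \frac{\gamma(X_1^2-X_0^2)}{8\pi^2}=c_m'\log^2n . \tag{5.1}$$

**Proof of Theorem 5.1: the upper bounds.** Let $J(g)\le B$, and define
$$M(\lambda)=\sum ab^2z^2+\frac kn\sum z^2,\qquad \Delta(\lambda)=E\log\frac{M(\lambda)}{|F(\lambda)|}.$$

We use the inequality of Carbery and Wright [1]. If $Y$ is a nonzero real polynomial of degree at most two in independent normal variables, then
$$\Pr\{|Y|\le t\,(EY^2)^{1/2}\}\le Ct^{1/2},\qquad t>0,$$
with an absolute constant $C$. Consequently $E\log|Y|\ge\frac12\log EY^2-C$. Since $EM\le S+Ck$,
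$$\Delta\le\log(S+k)-\tfrac12\log E(F^2)+C .$$
For $1/L\le k\le Ln$, Lemma 2.2 and (2.6) now give
$$\Delta\le\frac{\gamma x}{2}+C\ \text{ throughout},\qquad \Delta\le C\ \text{ if }x\ge X_1+C . \tag{5.2}$$
The second bound holds because $|EF|\ge c(S+k)$ in that range.

For a fixed $g$ we have, in addition,
$$\Delta\le C\ \text{ if }x\le X_0-C, \tag{5.3}$$
with constants depending on $g$. If $g\in\pi_{m-1}$, this follows from $S=0$ and $EF\le-ck$. Otherwise $n^{-1}\sum\theta^2$ has a positive limit, and (2.1) shows that $\sum_{\rho_\nu\le\rho}\theta_\nu^2\ge cn$ for some fixed $\rho$. Hence $S\ge cn\lambda^2$, and $EF\ge c(S+k)$ for $x\le X_0-C$.

Fix $0<\vartheta<\pi$. If $|\arg\zeta|\le\vartheta$, then $|1+\zeta\rho|\ge\cos(\vartheta/2)(1+|\zeta|\rho)$, and (2.4) gives $|F(\zeta)|\le CM(|\zeta|)$. Also $M(\lambda e^t)\le e^{2|t|}M(\lambda)$ for real $t$. Thus $t\mapsto F(\lambda e^t)$, which is bounded and analytic on the strip $|\operatorname{Im}t|\le\vartheta$, satisfies
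$$|F(\lambda e^t)|\le Ce^{2|\operatorname{Re}t|}M(\lambda).$$

Map the strip to the unit disc by $t\mapsto\tanh(\pi t/4\vartheta)$, and apply Jensen's inequality for bounded analytic functions. The function $|\operatorname{Re}t|$ is integrable on the unit circle. If $e^{-x_1},e^{-x_2},\dots$ are the positive zeros of $F$, we obtain
$$E\sum_iG(x-x_i)\le\Delta(e^{-x})+C,\qquad G(t)=\log\coth\frac{\pi|t|}{4\vartheta}. \tag{5.4}$$

We have $\int_{\mathbb R}G=\pi\vartheta$. Given a small $\eta>0$, fix $\vartheta$ and $t_0$ so that $\int_{-t_0}^{t_0}G\ge\pi^2-\eta$. Let $Z$ count the zeros in $1/(4\rho_d)\le\lambda\le4$. Integrate (5.4) over the corresponding range of $x$, extended by $t_0$ at each end. This range has length $O(\log n)$ and lies within $1/L\le k\le Ln$ for a fixed $L$. By (5.2),
$$(\pi^2-\eta)EZ\le\frac\gamma4X_1^2+O(\log n). \tag{5.5}$$
For fixed $g$, (5.3) replaces $X_1^2$ by $X_1^2-X_0^2$.

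Two end ranges remain. Use the variable $\zeta=1/\lambda$ for $\lambda>4$, and $\zeta=\lambda\rho_d$ for $\lambda<1/(4\rho_d)$. In either case the zeros lie in $0<\zeta<\frac14$. On the disc $|\zeta-\frac14|\le\frac12$, every $a_\nu$ and $b_\nu$ is analytic and bounded in modulus by a constant times its value at the centre. By Jensen's formula, the expected number of zeros is at most $C+\Delta/\log2$, with $\Delta$ evaluated at the centre. By (5.2) this is $O(\log n)$.

There is a local maximum between any two local minima, so $N_n(g)$ is at most one plus half the number of zeros. Letting $\eta\to0$ in (5.5) and using (5.1) proves both upper bounds.

**The examples.** These require two more lemmas. Put $u_\nu=\log\rho_\nu$ and $\phi(v)=e^{2v}/(1+e^v)^3$, so that $a_\nu b_\nu^2=\phi(u_\nu-x)$.

**Lemma 5.1.** *If $0<\alpha<\gamma/(2\pi)$, there is a complex number $A_0\ne0$ such that, as $x\to\infty$,*
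$$\int_{\mathbb R}\phi(v)e^{\gamma v}e^{i\alpha(x+v)^2/2}\,dv=x^2e^{-\pi\alpha x}\big(A_0e^{i\alpha x^2/2}+o(1)\big).$$

**Lemma 5.2.** *If $\theta^0$ is the coefficient vector of a fixed $g_0\in W_2^{(m)}$, then*
$$\frac1n\sum_{\rho_\nu>\log n}\rho_\nu(\theta_\nu^0)^2\to0 .$$

*Step 1: the level at which $EV$ is flat.* Let $d\mu=d(\omega e^{\gamma u})$ and $\psi(v)=e^v/(1+e^v)^3$. Evaluating two beta integrals gives
$$\int\psi(u-x)\,d\mu=\tfrac12\gamma k\,\Gamma(1+\gamma)\Gamma(2-\gamma)=\beta\int\phi(u-x)\,d\mu .$$
Lemma 2.1 and integration by parts show that $\sum a^2b$ differs from this by $O(1+k^2/n)$.

Suppose that $1\le k\le K$ and $J(g)\le C$. Then $\bar a\le Ck/n$, so $\bar a\sum b^2\theta^2=O(1)$ and $\sum b(a-\bar a)^2=\sum a^2b+O(1)$. For $\tilde F=nF/\sum b$, formulas (2.4)–(2.6) yield
$$E\tilde F=S-\beta\int\phi(u-x)\,d\mu+O(1), \tag{5.6}$$
$$\operatorname{Var}\tilde F=\sum b^4(a-\bar a)^2(2+4\theta^2)\le C(k+S). \tag{5.7}$$

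*Step 2: the coefficients.* Fix $g_0\in W_2^{(m)}$, a number $0<\alpha<\gamma/(2\pi)$, a small $\delta>0$, and an integer $p\ge\max\{2,1/\delta\}$. Let $X_-=0$ if $g_0=0$, and $X_-=X_0$ otherwise. Put
$$U_0=X_-+\delta\log n,\qquad U_1=X_1-\delta\log n,\qquad U_2=U_1+\log\log n .$$
We modulate the level $\beta$ at a steadily increasing frequency:
$$\chi(u)=\beta\big(1+\tfrac12\cos(\alpha u^2/2)\big).$$
Define
$$\theta_\nu=\begin{cases}\theta_\nu^0,&u_\nu\le\log\log n,\\ \big(\chi(u_\nu)+h_0(u_\nu)+h_1(u_\nu)\big)^{1/2},&\log\log n<u_\nu\le U_2,\\ 0,&u_\nu>U_2.\end{cases}$$

The functions $h_0$ and $h_1$ compensate for the first and third ranges. They are supported on $[U_0,U_0+1]$ and $[U_1-1,U_1]$, respectively, and are required to satisfy
$$\int e^{j(u-U_0)}h_0\,d\mu=-\sum_{\rho_\nu\le\log n}(\theta_\nu^0)^2e^{j(u_\nu-U_0)},\qquad 2\le j\le p,$$
$$\int e^{-j(u-U_1)}h_1\,d\mu=\int_{U_2}^\infty e^{-j(u-U_1)}\chi\,d\mu,\qquad 1\le j\le p. \tag{5.8}$$

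The right sides in the first line are bounded in absolute value by $e^{-2U_0}J(g_0)\,n\log n=o(e^{\gamma U_0})$. Those in the second line are $O(e^{\gamma U_1}(\log n)^{\gamma-1})=o(e^{\gamma U_1})$. After translation and division by $e^{\gamma U_0}$ or $e^{\gamma U_1}$, each line prescribes inner products of size $o(1)$ with a fixed, linearly independent set of exponentials on a unit interval. We solve in the span of those exponentials. Then $h_0$ and $h_1$ have supremum and total variation $o(1)$, and the square root is well defined.

Let $s_n$ be a natural spline with coefficients $\theta-\theta^0$. By Lemma 5.2,
$$J(s_n)\le o(1)+Ce^{(1+\gamma)U_2}/n\to0 .$$
Subtract from $s_n$ its Taylor polynomial of degree $m-1$ at $0$, which leaves its coefficients unchanged. Then $g_n=g_0+s_n$ has coefficients $\theta$, and $g_n\to g_0$ in $W_2^{(m)}$.

*Step 3: the oscillation of $E\tilde F$.* Restrict $x$ to
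$$U_0+\delta\log n\le x\le U_1-\delta\log n . \tag{5.9}$$
We claim that, uniformly in this range,
$$S=\sum\phi(u_\nu-x)\theta_\nu^2=\int_{\mathbb R}\phi(u-x)\chi(u)\,d\mu+O(\log n). \tag{5.10}$$

On $(\log\log n,U_2]$, the function $\phi(u-x)(\chi+h_0+h_1)(u)$ is bounded and has total variation $O(\log n)$. There $Q(e^u)-\omega e^{\gamma u}=O(1)$, so replacing this part of the sum by an integral costs $O(\log n)$. The part of the integral in (5.10) below $\log\log n$ is also $O(\log n)$.

For $v\le0$, $\phi(v)$ is a linear combination of $e^{2v},\dots,e^{pv}$ with error $O(e^{(p+1)v})$. By (5.8), the terms with $\rho_\nu\le\log n$ therefore cancel the integral involving $h_0$, up to
$$O\big(e^{\gamma U_0}e^{-(p+1)(x-U_0)}\big)=O(n^{1-p\delta})=O(1).$$
For $v\ge0$, $\phi(v)$ is a linear combination of $e^{-v},\dots,e^{-pv}$ with error $O(e^{-(p+1)v})$. The integral involving $h_1$ therefore supplies the part of (5.10) above $U_2$, up to $O(e^{\gamma U_1}e^{-(p+1)(U_1-x)})=O(1)$. This proves (5.10).

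By (5.6), (5.7), (5.10) and Lemma 5.1,
$$E\tilde F=\tfrac12\beta\gamma k\,x^2e^{-\pi\alpha x}\big(\operatorname{Re}(A_0e^{i\alpha x^2/2})+o(1)\big)+O(\log n),\qquad \operatorname{Var}\tilde F\le Ck .$$

*Step 4: counting.* Consider the points of (5.9) at which $\alpha x^2/2+\arg A_0$ is a multiple of $\pi$. At these points $E\tilde F$ alternates in sign and has modulus at least $k^{1-\pi\alpha/\gamma}$. The exponent exceeds $\frac12$, there are $O(\log^2n)$ points, and $k\ge cn^{2\gamma\delta}$. By Chebyshev's inequality, with probability tending to one, $F$ has the sign of its mean at every one of them. On that event
$$N_n(g_n)\ge\frac{\alpha}{4\pi}\Big[(X_1-2\delta\log n)^2-(X_-+2\delta\log n)^2\Big]-O(1). \tag{5.11}$$

Take $g_0=0$, and let $\alpha\uparrow\gamma/(2\pi)$ and $\delta\downarrow0$ by a diagonal argument. We obtain $g_n$ with $J(g_n)\to0$ and $N_n(g_n)\ge(c_m-o(1))\log^2n$ with probability tending to one. Together with the upper bound on the mean, this proves both assertions of (i).

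For (ii), note that strict local minima persist under small changes of $z$. By Fatou's lemma, $g\mapsto EN_n(g)$ is lower semicontinuous. Hence each set
$$\mathcal O_j=\{g:\ EN_n(g)>(c_m'-1/j)\log^2n\ \text{ for some }n\ge j\}$$
is open in $W_2^{(m)}$. It is dense by (5.1) and (5.11), because $g_0$ was arbitrary and $g_n\to g_0$. By Baire's theorem $\bigcap_j\mathcal O_j$ is a dense $G_\delta$, and equality holds on it. $\blacksquare$

## 6. Conclusions

The theorem of Craven and Wahba cannot be strengthened to assert a unique minimum, or uniform efficiency of all local minima over a Sobolev ball, even for equally spaced data. On the meshes (1.2), Theorems 3.1 and 4.1 give the exact order of these two failures. For normal errors, Theorem 5.1 gives the exact asymptotic worst case for the function that is actually computed.

These results leave the optimality of the global minimizer intact. The extremal functions depend on $n$, except in Theorem 5.1(ii), and the minima constructed in Section 4 are shallow and close together. The constant $c_m$ is small, so Theorem 5.1 does not predict many minima at ordinary sample sizes.

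## Appendix

**Proof of Lemma 2.1.** Write $\|f\|_n^2=n^{-1}\sum f(t_i)^2$. By the minimax principle and the minimal property of natural splines, $m+Q(\rho)$ is the largest dimension of a subspace of $W_2^{(m)}$ on which $\|f\|_n^2-J(f)/\rho\ge0$.

Substitute
$$f(t)=w(t)^{(\gamma-1)/2}\,h\Big(\int_0^tw^\gamma\Big),$$
where $h$ is defined on $[0,\pi\omega]$. Then $\int f^2w=\|h\|^2$, with $\|\cdot\|$ the $L_2$ norm. Also $f^{(m)}$ equals $w^{\gamma/2}h^{(m)}$ plus lower derivatives of $h$ with bounded coefficients.

Let $s=\rho^\gamma\ge1$ and $H=\|h\|^2+\|h^{(m)}\|^2/\rho$. The interpolation inequalities $\|h^{(j)}\|\le Cs^jH^{1/2}$, $0\le j\le m$, give
$$\frac{\big|J(f)-\|h^{(m)}\|^2\big|}{\rho}\le\frac{CH}{s},\qquad \big|\|f\|_n^2-\|h\|^2\big|\le\frac1n\int|(f^2)'|\le\frac{CsH}{n}.$$
Our quadratic form therefore lies between the two forms
$$(1\mp\eta)\|h\|^2-(1\pm\eta)\|h^{(m)}\|^2/\rho,\qquad \eta=C(1/s+s/n).$$

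Periodic functions have codimension $m$. By Fourier series, the largest dimension of a subspace on which $\|h^{(m)}\|^2\le\rho'\|h\|^2$ is thus $\omega(\rho')^\gamma+O(1)$. It follows that $Q(\rho)=\omega s+O(1+s^2/n)$ for $C\le s\le cn$. The estimate extends to smaller $s$ by monotonicity, and to larger $s$ because $Q\le n$.

Any $f$ differs from its Taylor polynomial of degree $m-1$ at $0$ by at most $J(f)^{1/2}$, so $\rho_1\ge1$. Interpolation by disjoint smooth bumps of width $c/n$ gives $\rho_d\le Cn^{2m}$. These two facts and the estimate for $Q$ imply $\rho_\nu\asymp\nu^{2m}$. $\blacksquare$

**Proof of Lemma 2.2.** In the range of (i), $b_\nu\ge c$ for $\nu\ge d/2$. Hence $\sum b\ge cn$ and $\bar a\le Ck/n$.

By Lemma 2.1 there is a fixed integer $D\ge2$ such that $\rho_{Dj}\ge2\rho_{2j}$ whenever $Dj\le d$. Take $j=\min\{\lceil k\rceil,\lfloor d/(2D)\rfloor\}\asymp k$, and consider the two groups of indices
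$$j<\nu\le2j,\qquad Dj<\nu\le(D+1)j .$$
On both groups $\lambda\rho_\nu\asymp1$, so $a_\nu,b_\nu\ge c$. The values of $a_\nu$ in the two groups are separated by a gap of length at least $c$. Hence $|a_\nu-\bar a|\ge c/2$ throughout one group. Therefore $\sum a^2\ge ck$ and
$$ck\le\sum b^4(a-\bar a)^2\le\sum b(a-\bar a)^2\le\sum a^2b\le Ck .$$
With (2.5) and (2.6), this proves (i).

For normal errors the same display gives $\operatorname{Var}F\ge ck$. Thus $E(F^2)\ge ck+(cS-Ck)_+^2$, which proves (ii).

For $C_1K\le k\le n$, assertion (iii) follows from (i) and (2.6). For $k>n$, put $t=\lambda n^{2m}\le C$. All the $b_\nu$ and $|a_\nu-\bar a|$ are at most $Ct$. The two groups now have $b_\nu\ge ct$ and a gap of length at least $ct$. Thus $\sum b(a-\bar a)^2\ge cnt^3$, whereas
$$\sum b^2(a-\bar a)\theta^2\le Ct^2n\lambda=Cn^{1-2m}t^3 .$$
So $EF<0$ by (2.5). $\blacksquare$

**Proof of Lemma 4.1.** Let $q[a',a]$ be the mean of $q$ over $[a',a]$. For $0<a'\le a<1$,
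$$q[a',a]-q[0,a]=\frac{a'}{a}\big(q[a',a]-q[0,a']\big).$$
On $[0,a]$ we have $|q(s)|\le s\|f\|_\infty/(1-a)$. Hence
$$\big|q[a',a]-q[0,a]-q[0,a']\big|\le\frac{3a'\|f\|_\infty}{1-a}.$$
Apply this to each pair of nodes in the definition of $\Lambda$. The total error is at most $6n^{-1}\|f\|_\infty\sum\nu a_\nu$, and $\sum\nu a_\nu\le Ck^2\log n$ by Lemma 2.1. The main term is
$$\frac{2\sum b}{n}\sum_\nu r_\nu\int_0^{a_\nu}q=\frac{\sum b}{n}\int_0^1f\ell\,da.\qquad\blacksquare$$

**Proof of Lemma 4.2.** Put $\|f\|_*=\int_0^1|f|r^\gamma da$, so that $T(|f|)=\gamma k\|f\|_*$. Let $h=a(1-a)f=(1-a)^2q$. We first prove
$$\|f\|_\infty\le Cp^{2+2\gamma}\|f\|_*,\qquad \int_0^1|f|\le Cp^{2\gamma}\|f\|_*, \tag{A.1}$$
$$\|(1-a)f\|_\infty\le Cp^{2-2\gamma}\|f\|_*,\qquad \int_0^1|h'|\le Cp\|f\|_* . \tag{A.2}$$

We use two classical inequalities [4, Chap. 4]. Markov's inequality states that $\|f'\|_\infty\le2p^2\|f\|_\infty$ on $[0,1]$. Bernstein's inequality states that differentiation multiplies the $L_1$ or $L_\infty$ norm of a trigonometric polynomial by at most its degree.

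By Markov's inequality, $|f|\ge\|f\|_\infty/2$ on an interval of length $1/(4p^2)$. Since $r\ge1-a$, the first bound in (A.1) follows. The second follows by splitting the integral at $1-p^{-2}$.

Next put $a=\sin^2(\vartheta/2)$. Then
$$\|f\|_*=\int_0^\pi|(1-a)f|\,\tan^{1-2\gamma}(\vartheta/2)\,d\vartheta .$$
By Bernstein's inequality, $|(1-a)f|$ is at least half its maximum on a $\vartheta$-interval of length $c/p$. The weight is nondecreasing, so this gives the first bound in (A.2). For the second,
$$\int_0^1|h'|\,da\le(p+2)\int_0^\pi|h|\,d\vartheta=(p+2)\int_0^1|f|\sqrt{a(1-a)}\,da\le(p+2)\|f\|_* .$$

Consider the range $r>r_*$. By (2.3), $\sum_{r_\nu>r_*}a_\nu\le Ckr_*^{\gamma-1}$. By (A.2),
$$\sum_{r_\nu>r_*}|h(a_\nu)|+k\int_{r>r_*}|f|r^\gamma da\le Ck\,(p^2/r_*)^{1-\gamma}\|f\|_*\le C\delta k\|f\|_* . \tag{A.3}$$

On $r\le r_*$, the counting function of the $r_\nu$ is $kr^\gamma+O(1)$. Integration by parts and (A.2) give
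$$\sum_{r_\nu\le r_*}h(a_\nu)=\int_0^{r_*}h\,d(kr^\gamma)+O(p\|f\|_*)=\gamma k\int_{r\le r_*}fr^\gamma da+O(\delta k\|f\|_*).$$
The same holds with $|h|$ and $|f|$. Together with (A.3), this bounds the last three quantities of the lemma by $C\delta T(|f|)$.

For the first quantity, (4.2), (A.1) and (A.3) give
$$\int f\ell\,da=(1+\beta)T(f)+O(\delta k\|f\|_*).$$
In Lemma 4.1 we have $\sum b/n\to1$, and the error is at most $Ck\|f\|_*\,kp^3n^{-1}\log n=o(k\|f\|_*)$. None of the constants depends on $\delta$, so a small $\delta$ completes the proof. $\blacksquare$

The use of a polynomial that is positive only in a gap between nodes, in Case 2 of Section 4, is the classical separation argument for positive quadrature; compare [11, Chap. III].

**Proof of Lemma 5.1.** For $v=t+is$, the last factor of the integrand has modulus $e^{-\alpha s(x+t)}$. Since $2\pi\alpha<\gamma\le\frac12$, the integrand decays exponentially as $t\to\pm\infty$, uniformly for $0\le s\le2\pi$. Move the contour to $s=2\pi$, where the integral is $O(e^{-2\pi\alpha x})$.

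The only pole crossed is the triple pole of $\phi$ at $v=i\pi$. The residue there is $e^{i\alpha(x+i\pi)^2/2}$ times a polynomial in $x$ of degree exactly two, whose leading term comes from differentiating the last factor twice. Finally, $e^{i\alpha(x+i\pi)^2/2}$ is a nonzero constant multiple of $e^{i\alpha x^2/2-\pi\alpha x}$. $\blacksquare$

**Proof of Lemma 5.2.** Remove the components with $\rho_\nu>\log n$ from the vector of mesh values of $g_0$, and let $f_n$ be the natural spline interpolating what remains. By (2.1), the quantity in the lemma is at most $J(g_0)-J(f_n)$, and $\|f_n-g_0\|_n^2\le J(g_0)/\log n$.

Both $J(f_n)$ and $\|f_n\|_n$ are bounded. By Taylor's formula, $f_n$ is therefore bounded in $W_2^{(m)}$. Every weakly convergent subsequence converges uniformly, and its limit must be $g_0$. Weak lower semicontinuity gives $\liminf J(f_n)\ge J(g_0)$, which proves the lemma. $\blacksquare$
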